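# A short proof of regional stability conditions for recurrent neural network-based control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** La Bella, Farina, D'Amico and Zaccarian gave two linear matrix inequality conditions for the regional exponential stability of discrete-time recurrent neural networks under linear state feedback, and proved them separately. This paper obtains both, together with the associated design result, from one scalar lemma and one identity. The activation functions need only be nondecreasing, satisfy $|\sigma_i(s)|\le |s|$, and obey a sector bound on an interval around the origin. The proof uses no S-procedure and no Schur complement, and the multipliers may be singular.

## 1 Introduction

Recurrent neural networks (RNNs) identified from data are often used as plant models for control design. Their activation functions saturate, so global stability may be unattainable. One then looks for regional certificates, which combine a Lyapunov function with an invariant estimate of the basin of attraction.

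For linear systems with saturation, such certificates follow from the polytopic description of Hu, Lin & Chen (2002), or from the generalized sector condition of Gomes da Silva & Tarbouriech (2005); see also Massimetti et al. (2009). For feedback loops containing neural networks, Yin, Seiler & Arcak (2022) use local sectors fixed in advance. La Bella et al. (2025) established two conditions for RNNs in the form of linear matrix inequalities (LMIs). Their main result, Theorem 1, is based on an auxiliary function, and their Theorem 2 on sector narrowing. Their Theorem 3 applies both to state-feedback design. Ravasio et al. (2025) extended sector narrowing to incremental stability with disturbances.

The original proof of the first condition combines the generalized sector condition, a global sector lemma for the auxiliary function, the S-procedure, two Schur complements and two congruence transformations. The second condition has its own sector lemma and its own proof. We are not aware of other proofs of these two theorems.

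This paper replaces both arguments with two steps:

1. A scalar lemma writes the nonlinearity as a combination of two linear functions of the state, with coefficients in $[0,1]$.
2. The LMI is evaluated at one vector built from these coefficients, which gives the Lyapunov decrease.

The saturation threshold is left free and the multipliers are never inverted. As a result, the two conditions are two choices of parameters in a single statement. No earlier result is used in the proof.

The ingredients have precedents. Describing a deadzone by diagonal gains in $[0,1]$ and an auxiliary feedback is the polytopic method of Hu, Lin & Chen (2002) and Hu, Teel & Zaccarian (2006). The relation between polytopic and multiplier conditions is classical (Boyd et al. 1994; Hu, Teel & Zaccarian 2006). Piecewise linear envelopes of a nonlinearity appear in Hu, Huang & Lin (2004). Reading a decay rate from an LMI evaluated along trajectories is standard, see, e.g., Lessard, Recht & Packard (2016). The block structure of the LMI is due to La Bella et al. (2025). The contribution here is the short argument and the common statement it yields.

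Section 2 sets up the model. Section 3 contains the proof and derives the two analysis conditions. Section 4 treats design, Section 5 works out an example, and Section 6 concludes.

*Notation:* $\mathbb S^n_{\succ0}$ is the set of symmetric positive definite $n\times n$ matrices. $\mathbb D^\nu_{\succ0}$ and $\mathbb D^\nu_{\succeq0}$ are the sets of $\nu\times\nu$ diagonal matrices with positive and nonnegative diagonal entries, respectively. $L_{i,:}$ is the $i$-th row of $L$, and $(a;b)$ stacks the vectors $a$ and $b$. For $S\in\mathbb S^n_{\succ0}$ we write

$$P=S^{-1},\qquad V(x)=x^\top Px,\qquad \mathcal E(S)=\{x:V(x)\le1\}.$$

The unit saturation $\mathrm{sat}$ acts componentwise. Results of La Bella et al. (2025) are numbered as in arXiv:2409.15792.

## 2 Problem statement

Consider the RNN model

$$x^+=A_\circ x+B_uu+B_\sigma\,\sigma(C_\circ x+D_uu),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\sigma(y)=(\sigma_1(y_1);\dots;\sigma_\nu(y_\nu))$. The feedback $u=Kx$ gives

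$$x^+=Ax+Bq(Cx),\qquad q(y)=y-\sigma(y),\tag{2}$$

with $C=C_\circ+D_uK$, $A=A_\circ+B_uK+B_\sigma C$ and $B=-B_\sigma$.

**Assumption 1.** *Each $\sigma_i:\mathbb R\to\mathbb R$ is nondecreasing and satisfies $|\sigma_i(s)|\le|s|$ for all $s\in\mathbb R$.*

La Bella et al. (2025) consider *sigmoids*: monotone increasing, 1-Lipschitz functions with values in $[-1,1]$, $\sigma_i(0)=0$ and $\sigma_i'(0)=1$. Every sigmoid satisfies Assumption 1.

Under Assumption 1, $q_i(0)=0$ and $s\,q_i(s)\ge0$ for all $s$. The only other information we use about $\sigma_i$ is a pair of numbers $r_i,\theta_i\ge0$ such that

$$|q_i(s)|\le\theta_i|s|\qquad\text{whenever } |s|\le r_i.\tag{3}$$

We set $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_\nu)$.

## 3 Regional stability analysis

### 3.1 A common stability condition

The following lemma uses monotonicity to carry the local bound (3) to the whole real line.

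**Lemma 1.** *Let Assumption 1 and (3) hold, and fix $i$. For every $y\in\mathbb R$ and $v\in[-r_i,r_i]$ there exist $d,e\in[0,1]$ such that*

$$q_i(y)=d\,(y+v)+e\,\theta_iy.$$

**Proof of Lemma 1.** Drop the index $i$. If $|y|\le r$, then $q(y)$ lies between $0$ and $\theta y$, so we can take $d=0$. If $y>r$, then

$$0\le q(y)\le y-\sigma(r)=(y-r)+q(r)\le(y+v)+\theta y,$$

so we can take $d=e$. If $y<-r$, the same chain holds with $-r$ in place of $r$ and the inequalities reversed. $\square$

**Theorem 1.** *Let Assumption 1 and (3) hold. Suppose that $S\in\mathbb S^n_{\succ0}$, $U,R\in\mathbb D^\nu_{\succeq0}$, $L\in\mathbb R^{\nu\times n}$ and $\rho\in(0,1)$ satisfy*

$$M_\rho:=\begin{bmatrix}\rho S&-L^\top-SC^\top&-SC^\top\Theta&SA^\top\\-L-CS&2U&0&UB^\top\\-\Theta CS&0&2R&RB^\top\\AS&BU&BR&S\end{bmatrix}\succeq0,\tag{4a}$$

$$\begin{bmatrix}S&L_{i,:}^\top\\L_{i,:}&r_i^2\end{bmatrix}\succeq0,\qquad i=1,\dots,\nu,\tag{4b}$$

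*and let $H=LS^{-1}$. Then every $x\in\mathcal E(S)$ satisfies*

$$|H_{i,:}x|\le r_i\quad(i=1,\dots,\nu),\qquad V(x^+)\le\rho V(x).$$

*Moreover, $\mathcal E(S)$ is forward invariant for (2), and every solution starting in it satisfies*

$$\|x_k\|\le\sqrt{\lambda_{\max}(S)/\lambda_{\min}(S)}\;\rho^{k/2}\,\|x_0\|,\qquad k\ge0.\tag{5}$$

*In particular, the origin is locally exponentially stable and its basin of attraction contains $\mathcal E(S)$.*

**Proof of Theorem 1.** Fix $x\in\mathcal E(S)$. The Cauchy–Schwarz inequality for the form (4b), applied to $(Px;0)$ and $(0;1)$, gives $(H_{i,:}x)^2\le r_i^2V(x)\le r_i^2$. Lemma 1, with $y=C_{i,:}x$ and $v=H_{i,:}x$, therefore provides diagonal matrices $D,E$, depending on $x$ and with entries in $[0,1]$, such that

$$x^+=Ax+BD(C+H)x+BE\Theta Cx.\tag{6}$$

Let $w=B^\top Px^+$ and $z=(Px;\,Dw;\,Ew;\,-Px^+)$. Then

$$0\le z^\top M_\rho z=\rho V(x)-V(x^+)-2w^\top\big[UD(I-D)+RE(I-E)\big]w.\tag{7}$$

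Indeed, the blocks of $M_\rho$ contribute as follows:

- The first and last diagonal blocks give $\rho V(x)+V(x^+)$.
- The off-diagonal blocks of the first row and column give $-2(Px^+)^\top\big[Ax+BD(C+H)x+BE\Theta Cx\big]$, which equals $-2V(x^+)$ by (6).
- The blocks containing $U$ or $R$ give $2w^\top(DUD-UD+ERE-RE)w$.

The matrix in square brackets in (7) is diagonal with nonnegative entries. Hence $V(x^+)\le\rho V(x)$, and so $x^+\in\mathcal E(S)$. By induction, $V(x_k)\le\rho^kV(x_0)$, which implies (5). $\square$

### 3.2 The auxiliary function condition

Taking unit thresholds gives the main result of La Bella et al. (2025).

**Corollary 1** (La Bella et al. 2025, Theorem 1). *Let Assumption 1 hold, let $\psi=\mathrm{sat}-\sigma$, and let $\Theta\in\mathbb D^\nu_{\succeq0}$ satisfy*

$$\psi(y)^\top Y(\Theta y-\psi(y))\ge0\qquad\forall y\in\mathbb R^\nu,\ \forall Y\in\mathbb D^\nu_{\succ0}.\tag{8}$$

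*Suppose that $S\in\mathbb S^n_{\succ0}$, $U,R\in\mathbb D^\nu_{\succ0}$ and $L\in\mathbb R^{\nu\times n}$ satisfy $M_1\succ0$ and (4b) with $r_i=1$. Then the origin of (2) is locally exponentially stable. The set $\mathcal E(S)$ is forward invariant, lies in the basin of attraction, and is contained in $\{x:\|LS^{-1}x\|_\infty\le1\}$.*

**Proof of Corollary 1.** On $[-1,1]$ we have $\psi_i=q_i$. Applied to vectors $y$ with a single nonzero entry, (8) gives $q_i(s)^2\le\theta_is\,q_i(s)$ for $|s|\le1$, so (3) holds with $r_i=1$. Since $M_1\succ0$, (4a) holds for some $\rho<1$. Theorem 1 applies. $\square$

**Remark 1.** The existence of $\Theta\prec I$ for sigmoids is not needed above, but it is quickly checked. The function $\sigma_i(s)/s$, extended by $1$ at $s=0$, is continuous and positive. Hence (3) holds with

$$\theta_i=1-\min_{|s|\le r_i}\sigma_i(s)/s<1.$$

For $r_i=1$, this choice also satisfies (8), because $0\le\psi_i(s)\le q_i(1)\le\theta_is$ for $s>1$, and likewise with signs reversed for $s<-1$. The smallest $\theta_i$ allowed by (8) is thus $1-\tanh1$ for $\tanh$, and $1/2$ for $s/(1+|s|)$.

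### 3.3 The sector narrowing condition

The second condition corresponds to a zero multiplier, which Theorem 1 permits.

**Corollary 2** (La Bella et al. 2025, Theorem 2). *Let Assumption 1 hold. Let $\hat H=\mathrm{diag}(h_1,\dots,h_\nu)\in\mathbb D^\nu_{\succ0}$ and $\bar y_i\ge0$ be such that $s(\sigma_i(s)-h_iq_i(s))\ge0$ for $|s|\le\bar y_i$. Suppose that $S\in\mathbb S^n_{\succ0}$ and $\hat U\in\mathbb D^\nu_{\succ0}$ satisfy*

$$\begin{bmatrix}S&-SC^\top&SA^\top\\-CS&2(\hat H+I)\hat U&\hat UB^\top\\AS&B\hat U&S\end{bmatrix}\succ0,\qquad\begin{bmatrix}S&SC_{i,:}^\top\\C_{i,:}S&\bar y_i^2\end{bmatrix}\succeq0\quad(i=1,\dots,\nu).\tag{9}$$

*Then the origin of (2) is locally exponentially stable. The set $\mathcal E(S)$ is forward invariant and lies in the basin of attraction, and $|C_{i,:}x|\le\bar y_i$ for all $x\in\mathcal E(S)$ and all $i$.*

**Proof of Corollary 2.** Choose

$$r_i=\bar y_i,\qquad\Theta=(\hat H+I)^{-1},\qquad L=-CS,\qquad U=0,\qquad R=\Theta\hat U.$$

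The hypothesis on $\bar y_i$ reads $(1+h_i)\,s\,q_i(s)\le s^2$, which is (3). The second block row and column of $M_\rho$ vanish. For $\rho=1$, what remains is the first matrix in (9) with its middle block row and column scaled by $\Theta$. It is therefore positive definite, and it stays so for some $\rho<1$. This gives (4a). The second inequality in (9) is (4b), up to the sign of the off-diagonal blocks. Theorem 1 applies with $H=-C$. $\square$

**Remark 2.** The global condition of La Bella et al. (2025, Proposition 1) is (4a) with $L=0$, $\Theta=R=0$ and $\rho=1$, required strictly on the nonzero block rows and columns. It too follows from Theorem 1. Take $r_i=0$, so that (3) and (4b) are trivial. Scaling $(S,U)$ by any $\mu>0$ preserves (4a) and the constants in (5), so (5) holds on all of $\mathbb R^n$.

## 4 Controller design

Let $F=A_\circ+B_\sigma C_\circ$ and $G=B_u+B_\sigma D_u$. For a new variable $J\in\mathbb R^{m\times n}$, define

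$$\Omega=C_\circ S+D_uJ,\qquad\Lambda=FS+GJ.$$

**Corollary 3.** *Suppose that the hypotheses of Theorem 1, Corollary 1 or Corollary 2 hold with $CS$ replaced by $\Omega$ and $AS$ by $\Lambda$, for some $J$. Then the corresponding conclusions hold for (2) with $K=JS^{-1}$.*

**Proof of Corollary 3.** With this gain, $\Omega=CS$ and $\Lambda=(F+GK)S=AS$. $\square$

Theorem 3 of La Bella et al. (2025) asserts exponential stability, with $\mathcal E(S)$ in the basin of attraction, for any solution of either of two $\mathcal H_2$ design problems. The constraints of those problems include the substituted inequalities of Corollary 1 and Corollary 2, respectively. That theorem therefore follows from Corollary 3.

## 5 Example

Take $n=\nu=1$, $A=0$, $B=2$, $C=1$ and $\sigma(s)=s/(1+|s|)$. Then

$$x^+=\frac{2|x|}{1+|x|}\,x,$$

and the basin of attraction of the origin is $(-1,1)$. For $0<r<1$, condition (3) holds with $\theta=r/(1+r)$. Choose $S=r^2$, $L=-S$, $U=0$, $R=S/4$ and $\rho=4\theta^2<1$. Then (4b) holds, and so does (4a), because

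$$z^\top M_\rho z=S\big[(2\theta z_1-z_3/2)^2+(z_3/2+z_4)^2\big].$$

Theorem 1 thus certifies every interval $[-r,r]$ with $r<1$. The bound $V(x^+)\le\rho V(x)$ is attained at $x=r$.

With the threshold fixed at $1$, condition (8) forces $\theta\ge1/2$. The vector $z=(1;0;2;-1)$ then gives $z^\top M_1z=(2-4\theta)S\le0$ for all $U,R,L$, so the LMI of Corollary 1 is infeasible. Hence Theorem 1 is strictly more general than Corollary 1, even for sigmoids.

## 6 Conclusions

Both regional stability conditions of La Bella et al. (2025), and their design counterpart, follow from Lemma 1 and identity (7). The auxiliary function condition is the case of unit thresholds, and sector narrowing is the case $L=-CS$, $U=0$. For fixed $r_i$, $\Theta$ and $\rho$, the common condition (4) is still an LMI. How to select the thresholds for large networks has not been studied here.
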